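# Frozen-Drift Sampling of Reflected Schrödinger Bridge Paths: No Dependence on ε in Convex Domains, Order ε^{-2/3} Around Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected Schrödinger bridges generate data inside a bounded domain and approach optimal transport as the entropic regularizer $\varepsilon$ tends to zero. A main reason to use them is the expectation that nearly optimal trajectories need few network evaluations. We determine on which domains this holds. We consider a reflected Brownian reference, smooth positive marginals, and samplers that hold the drift constant between evaluations and simulate the reflected motion exactly. The error is measured in total variation on path space.

On every bounded convex domain in $\mathbb R^d$, corners allowed, $\widetilde O(d/\eta^2)$ evaluations of a policy with $L^2$ error $\eta$ give error $O(\eta)$, uniformly as $\varepsilon\to0$. The linear dependence on $d$ is necessary. On every bounded smooth domain, $O(\varepsilon^{-2/3}/\eta^2)$ evaluations suffice, with a constant depending on the domain and the marginals. On every such domain that is not convex, there are marginals for which order $\varepsilon^{-2/3}$ is necessary, even if the evaluation times and the drifts are chosen adaptively.

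## 1 Introduction

The cost of sampling from a diffusion model is usually measured by the number of function evaluations (NFEs) of its network. Schrödinger bridges (SBs) are expected to lower this cost. They solve an entropy-regularized optimal transport (OT) problem, and Euclidean optimal transport moves particles along straight lines.

Many data sets lie in a known bounded domain. For this setting, Deng et al. (2024) developed a generative model based on reflected SBs. They applied it to cubes, simplices and non-convex planar domains, and reported experiments suggesting that OT reduces NFEs. Their theory concerns the outer fitting iterations. It leaves open how policy errors and time discretization affect the generated law.

The difficult regime is that of small $\varepsilon$, where the OT interpretation applies. The control energy then has order $1/\varepsilon$, so estimates based on the size of the policy deteriorate. Without a boundary, the policy is a martingale along the trajectory, and its increments can be estimated without reference to its size. Reflection adds a local-time term that contains second derivatives of the potential at the boundary.

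We find the dependence on $\varepsilon$ for samplers with piecewise constant drift, with smooth positive marginals and the error measured on path space.

- **Convex domains (Theorem 1).** The number of evaluations is nearly linear in $d$ and is uniform in $0<\varepsilon\le\operatorname{diam}(\Omega)^2$. The aspect ratio and the regularity of the marginals enter only through a logarithm. The boundary need not be smooth.
- **Smooth domains (Theorem 2).** With $N\ge\varepsilon^{-1/3}$ evaluations, the discretization error in relative entropy is $O(\varepsilon^{-2/3}/N)$.
- **Obstacles (Theorem 3).** If optimal transport must bend around the boundary, this bound is sharp for $N\ge\varepsilon^{-2/3}$, and fewer evaluations leave an error bounded away from zero. Every smooth non-convex domain admits such marginals.

The upper bounds also apply to the generated sample and to the entropic OT coupling, since both are functions of the path. The lower bounds concern the whole path and the stated class of samplers.

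## 2 Related Works

**Constrained Generation.** Reflected diffusion models are due to Lou and Ermon (2023) and Fishman et al. (2023). Reflected SBs were introduced by Caluya and Halder (2021), and were developed for generation by Deng et al. (2024) and Häggbom et al. (2026). Nilsson and Nyquist (2025) proved small-noise large deviations on convex domains. Holk et al. (2026) obtained statistical rates on the cube. Schemes for reflected SDEs (Bossy et al., 2004) were compared for generative use by Nordenhög and Sharma (2025). Their classical error bounds assume smooth coefficients and boundaries and do not track $\varepsilon$. We know of no earlier NFE bound for reflected SBs that is uniform or sharp in $\varepsilon$.

**Unconstrained Sampling.** The reduction to drift errors through Girsanov's theorem follows Chen et al. (2023). Benton et al. (2024) and Conforti et al. (2025) obtained nearly linear dimension dependence from the martingale structure of the score. Theorem 1 recovers the $\widetilde O(d/\eta^2)$ count for reflected bridges. For the final sample alone in $\mathbb R^d$, Li and Yan (2024) obtained $\widetilde O(d/\eta)$.

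**Entropic Interpolation and Boundary Layers.** The formulas for the second derivative of the entropy and for the acceleration of a bridge go back to Léonard (2017) and Conforti (2019). Gigli and Tamanini (2021) combined them with the estimates of Li and Yau (1986) and Hamilton (1993) to bound Hessians uniformly in $\varepsilon$ under lower curvature bounds. We use these ideas and the forward-backward decomposition of Lyons and Zheng (1988). The Airy boundary layer behind the exponent $2/3$ is classical for heat kernels outside a convex body (Hsu, 1989). Our proofs use no heat kernel expansion and no non-degeneracy of geodesics.

## 3 Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with diameter $D$ and inradius $R$.

**Assumption 1 (Domain).** $\Omega$ is convex, or it has a $C^\infty$ boundary.

**Assumption 2 (Smooth measures).** The marginals $\mu,\nu$ have densities whose logarithms are restrictions of $C^\infty$ functions on $\mathbb R^d$. We write $\Lambda$ for the supremum over $\Omega$ of $|\nabla\log\mu|$ and $|\nabla\log\nu|$.

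Noise $\sqrt{2\varepsilon}$ on $[0,1]$ is equivalent to noise $\sqrt2$ on $[0,\varepsilon]$, and we use the second convention. The reference $\mathbb Q$ is the reversible measure given by
$$dX_t=\sqrt2\,dW_t+\mathbf n(X_t)\,dL_t,\qquad 0\le t\le\varepsilon,$$
started from Lebesgue measure. Here $\mathbf n$ is the inward normal and $L$ is the boundary local time. For convex domains with corners, the equation is understood as in Tanaka (1979).

The bridge $\mathbb P$ minimizes $\mathrm{KL}(\cdot\|\mathbb Q)$ among path laws with endpoint marginals $\mu,\nu$. It is characterized by these marginals and the product form
$$d\mathbb P=\varphi_0(X_0)\psi_\varepsilon(X_\varepsilon)\,d\mathbb Q,$$
with positive continuous factors (Léonard, 2014; Chen et al., 2016). Extend the factors by $\partial_t\varphi=\Delta\varphi$ and $\partial_t\psi=-\Delta\psi$ with Neumann conditions. Then $X_t$ has density $\rho_t=\varphi_t\psi_t$. Set
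$$\alpha=\log\varphi,\qquad\beta=\log\psi,\qquad u=\log\rho=\alpha+\beta,\qquad v=\nabla\beta-\nabla\alpha .$$
Under $\mathbb P$, with a Brownian motion again denoted by $W$,
$$dX_t=2Z_t\,dt+\sqrt2\,dW_t+\mathbf n(X_t)\,dL_t,\qquad Z_t=\nabla\beta(t,X_t).\tag{1}$$
We call $\nabla\beta$ the *policy*. Time reversal exchanges $(\mu,\alpha)$ and $(\nu,\beta)$, so either marginal may be the data.

## 4 Sampling complexity of the reflected Schrödinger bridge

An **$N$-step sampler** is the law $\widehat{\mathbb P}$ of
$$dX_t=2\widehat Z_t\,dt+\sqrt2\,dW_t+\mathbf n(X_t)\,dL_t,\qquad X_0\sim\mu,$$
where $\widehat Z$ is a bounded non-anticipating functional of $X$ and $t\mapsto\widehat Z_t$ is piecewise constant with at most $N$ pieces. Both the values and the switching times may depend on the past of the path.

The **Euler sampler** uses a grid $0=t_0<\dots<t_N=\varepsilon$ and bounded measurable learned policies $\widehat z_k$. It sets $\widehat Z_t=\widehat z_k(X_{t_k})$ on $[t_k,t_{k+1})$. Its policy error is
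$$\mathcal E^2=\sum_k(t_{k+1}-t_k)\int_\Omega|\widehat z_k-\nabla\beta_{t_k}|^2\rho_{t_k}\,dx .$$
Between evaluations, the sampler is a reflected Brownian motion with constant drift. This motion requires no network calls, and we treat its simulation as exact.

### 4.1 Convex domains

For $N\ge3$, put $\Xi=(d+\Lambda D)D/R$ and $\ell=8\log(N\Xi)$. Define the interior grid points by
$$\log\frac{t_k}{\varepsilon-t_k}=-\frac\ell2+\frac{(k-1)\ell}{N-2},\qquad 1\le k\le N-1.\tag{2}$$

**Theorem 1 (Convex domains).** *Let $\Omega$ be convex, let Assumption 2 hold, and let $0<\varepsilon\le D^2$. The Euler sampler on the grid (2) satisfies*
$$\mathrm{TV}(\mathbb P,\widehat{\mathbb P})\le C\Big(\mathcal E+\log(N\Xi)\sqrt{d/N}\Big),$$
*where $C$ is an absolute constant.*

At a small fixed accuracy, the dimension dependence is optimal up to logarithms.

**Proposition 1 (Dimension dependence).** *There is an absolute $c>0$ with the following property. For $\Omega=(0,1)^d$ and $\varepsilon=1$, there are marginals satisfying Assumption 2 with $\Lambda\le\pi\sqrt d$ for which every $N$-step sampler has $\mathrm{TV}(\mathbb P,\widehat{\mathbb P})\ge c\min\{1,d/N\}$.*

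### 4.2 General smooth domains

**Theorem 2 (Upper bound).** *Let $\partial\Omega$ be smooth and let Assumption 2 hold. There is $C=C(\Omega,\mu,\nu)$ such that, for $0<\varepsilon\le1$ and $N\ge\varepsilon^{-1/3}$, the Euler sampler on the uniform grid satisfies*
$$\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})\le2\mathcal E^2+C\,\frac{\varepsilon^{-2/3}}N .$$

Let $d_\Omega$ be the length distance in $\overline\Omega$. Call $(\mu,\nu)$ **obstructed** if every optimal coupling for the cost $d_\Omega^2$ gives positive mass to pairs whose connecting segment leaves $\overline\Omega$.

**Theorem 3 (Lower bound).** *Let $\partial\Omega$ be smooth, let Assumption 2 hold, and let $(\mu,\nu)$ be obstructed. There are $c,\varepsilon_0>0$, depending on $\Omega,\mu,\nu$, such that for $\varepsilon\le\varepsilon_0$ every $N$-step sampler satisfies*
$$\min\big\{\mathrm{TV}(\mathbb P,\widehat{\mathbb P}),\ \mathrm{KL}(\mathbb P\|\widehat{\mathbb P})\big\}\ge c\min\Big\{1,\frac{\varepsilon^{-2/3}}N\Big\}.$$

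Let $N_\star(\varepsilon,\eta)$ be the least $N$ for which some $N$-step sampler has total variation error at most $\eta$.

**Corollary 1 (Dichotomy).** *Let $\partial\Omega$ be smooth. If $\Omega$ is convex, then $N_\star(\varepsilon,\eta)$ stays bounded as $\varepsilon\to0$, for every $\eta>0$ and all marginals satisfying Assumption 2. Otherwise there are such marginals with $N_\star(\varepsilon,\eta)\asymp\varepsilon^{-2/3}$ for every sufficiently small fixed $\eta$.*

*Proof.* The first claim follows from Theorem 1 with the exact policy. If $\Omega$ is smooth and not convex, then $\overline\Omega$ is not convex. Hence there are balls $B_0,B_1\subset\Omega$ such that every segment from $B_0$ to $B_1$ leaves $\overline\Omega$. Choose marginals with $\mu(B_0)>1/2$ and $\nu(B_1)>1/2$. Every coupling charges $B_0\times B_1$, so the pair is obstructed. Apply Theorems 2 and 3 and Pinsker's inequality. ∎

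## 5 Analysis via entropy and boundary layers

Unless stated otherwise, expectations are under $\mathbb P$, and functions of $(t,x)$ are evaluated at $(t,X_t)$. The analysis first reduces the sampling error to the oscillation of $Z$. It then relates that oscillation to
$$\mathcal H(t)=\mathbb E\big(\|\nabla^2\alpha\|^2+\|\nabla^2\beta\|^2\big),\qquad\mathcal I(t)=\mathbb E|\nabla u|^2 .$$
Complete proofs are in the appendices.

### 5.1 From drift errors to path laws

**Lemma 1.** *Let $A=\int_0^\varepsilon|Z_t-\widehat Z_t|^2dt$. Then $\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})=\mathbb EA$ and*
$$\tfrac18\,\mathbb E(1\wedge A)\le\mathrm{TV}(\mathbb P,\widehat{\mathbb P})\le2\sqrt{\mathbb E(1\wedge A)} .$$

Let $A_0=\sum_k\int_{t_k}^{t_{k+1}}|Z_t-Z_{t_k}|^2dt$. For the Euler sampler,
$$\mathbb EA\le2\mathcal E^2+2\,\mathbb EA_0,\qquad\mathbb E(1\wedge A)\le2\mathcal E^2+2\,\mathbb E(1\wedge A_0).\tag{3}$$

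For lower bounds we use sliding windows, which handle adaptive switching times. Fix $h\le\varepsilon/2$ and let
$$E_a=\min_{z\in\mathbb R^d}\int_a^{a+h}|Z_t-z|^2dt .$$
Write $\mathbf P,\mathbf E$ for probability and expectation over the bridge and an independent uniform $a\in[0,\varepsilon-h]$.

**Lemma 2.** *If $\mathbf P(E_a\ge y)\ge p$ and $Nh\le p\varepsilon/8$, then every $N$-step sampler satisfies*
$$\mathbb P\Big(A\ge\frac{p\varepsilon y}{8h}\Big)\ge\frac p2 .$$

### 5.2 Cancelling the local time on convex domains

The local time has the same sign in the forward and backward Itô formulas. Subtracting them removes it, at the price of the third derivative $\nabla\Delta\beta$. We prove a weak $L^{4/3}$ tail bound for this term, with constants linear in $d$ and independent of the boundary. This suffices because Lemma 1 involves only $1\wedge A$.

**Proposition 2.** *Under the assumptions of Theorem 1, $\mathbb E(1\wedge A_0)\le Cd\ell^2/N$ with an absolute constant $C$.*

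Theorem 1 follows from Proposition 2, Lemma 1 and (3).

### 5.3 The boundary layer on non-convex domains

On a non-convex domain, the second derivative of the entropy contains a negative boundary term of size at most $C\varepsilon^{-2}(1+\mathcal H^{1/4})$. Balancing it against $\mathcal H$ gives $\mathcal H\lesssim\varepsilon^{-8/3}$ on average.

**Proposition 3.** *Let $\partial\Omega$ be smooth, let Assumption 2 hold, and let $\varepsilon\le1$. With $C=C(\Omega,\mu,\nu)$,*
$$|\nabla\alpha|+|\nabla\beta|\le\frac C\varepsilon,\qquad\int_0^\varepsilon\mathcal H\,dt\le C\varepsilon^{-5/3}.\tag{4}$$
*Moreover, every interval $I\subset[0,\varepsilon)$ of length $h\le\varepsilon^{4/3}$ satisfies*
$$\mathbb E(\operatorname{osc}_IZ)^2\le C\int_I\mathcal H\,dt+Ch\varepsilon^{-8/3}.\tag{5}$$

Summing (5) over the uniform grid gives $\mathbb EA_0\le C(\varepsilon/N)\varepsilon^{-5/3}$. With Lemma 1 and (3), this proves Theorem 2.

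For the lower bound, note that reflection can only push a particle away from an obstacle. To turn around the obstacle, the flow needs an attracting force, which must come from steep gradients of the density.

**Proposition 4.** *Under the assumptions of Theorem 3, $\ \liminf_{\varepsilon\to0}\varepsilon^{1/3}\int_0^\varepsilon\mathcal I\,dt>0$.*

This Fisher information forces a correlation between $Z$ and the driving noise inside short windows. A constant drift cannot reproduce that correlation, and Theorem 3 follows (Appendix D.2).

## 6 Conclusion

For smooth positive marginals and samplers with piecewise constant drift, convexity decides whether reflected SB paths can always be sampled with a number of evaluations that stays bounded as $\varepsilon\to0$. On convex domains the number is nearly linear in the dimension. On smooth domains with obstructed marginals it has order $\varepsilon^{-2/3}$.

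We have not treated references with drift, or the cost of simulating the reflected motion between evaluations. On non-convex domains, fewer evaluations may suffice if only the final sample matters, or if the sampler models the boundary layer between evaluations.

---

**Notations.** Matrix norms are Frobenius norms, and $\operatorname{osc}_IF=\sup_{s,t\in I}|F_t-F_s|$. A *contact time* is a time at which $X_t\in\partial\Omega$. The second fundamental form is $\mathrm{II}(\xi,\xi')=-\langle\nabla_\xi\mathbf n,\xi'\rangle$, which is nonnegative for convex domains. Constants $c,C$ are absolute in Appendix B. They depend only on $\Omega,\mu,\nu$ in Appendices C and D.

## A Basic identities and reductions

### A.1 Forward-backward calculus

Let $\partial\Omega$ be smooth. Then $\alpha$ is smooth on $(0,\varepsilon]\times\overline\Omega$ and $\beta$ is smooth on $[0,\varepsilon)\times\overline\Omega$. The data $\alpha_0=\log\mu-\beta_0$ and $\beta_\varepsilon=\log\nu-\alpha_\varepsilon$ are smooth. The gradients are bounded, and they converge inside $\Omega$ as $t\to0$ and $t\to\varepsilon$.

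Define
$$\mathcal A=\partial_t+\Delta+2\nabla\beta\cdot\nabla,\qquad\mathcal D=\partial_t+v\cdot\nabla .$$
We have $\partial_t\rho+\operatorname{div}(\rho v)=0$, and $v=2\nabla\beta-\nabla u$ is tangent to the boundary. Hence, for smooth $F$ and $0<t<\varepsilon$,
$$\frac d{dt}\mathbb EF=\mathbb E\,\mathcal DF=\mathbb E\,\mathcal AF+\int_{\partial\Omega}\rho\,\partial_{\mathbf n}F.\tag{6}$$

Differentiating $\partial_t\beta+\Delta\beta+|\nabla\beta|^2=0$ and the corresponding equation for $\alpha$ gives
$$\mathcal A\beta=|\nabla\beta|^2,\qquad\mathcal A\nabla\beta=0,\qquad\mathcal A|\nabla\beta|^2=-\mathcal A\Delta\beta=2\|\nabla^2\beta\|^2,\tag{7}$$
$$\mathcal D\nabla\beta=-\nabla\Delta\beta-\nabla^2\beta\,\nabla u,\qquad\rho\,\mathcal Dv=-\operatorname{div}(\rho\nabla^2u).\tag{8}$$
Differentiating $\partial_{\mathbf n}\beta=0$ in time and along a tangent vector $\xi$ gives, on $\partial\Omega$,
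$$\nabla^2\beta(\mathbf n,\xi)=\mathrm{II}(\xi,\nabla\beta),\qquad\partial_{\mathbf n}|\nabla\beta|^2=-\partial_{\mathbf n}\Delta\beta=2\,\mathrm{II}(\nabla\beta,\nabla\beta).\tag{9}$$

The entropy $\mathbb Eu$ has derivative $\mathbb E\langle\nabla u,v\rangle=\mathbb E(|\nabla\beta|^2-|\nabla\alpha|^2)$. At both endpoints, the limit of this derivative is at most $\Lambda\|v\|_\infty$ in absolute value. Differentiate once more using (6), (7), (9) and their time reversals. If $\mathrm{II}\ge-\kappa$ with $\kappa\ge0$, integration in time gives
$$\int_0^\varepsilon\mathcal H\,dt\le\Lambda\|v\|_\infty+\kappa\int_0^\varepsilon\!\!\int_{\partial\Omega}\rho\,\big(|\nabla\alpha|^2+|\nabla\beta|^2\big)<\infty.\tag{10}$$

Finally, Itô's formula and (7) give
$$Z_t=Z_0+M_t+K_t,\qquad M_t=\sqrt2\int_0^t\nabla^2\beta\,dW,\qquad K_t=\int_0^t\nabla^2\beta\,\mathbf n\,dL.\tag{11}$$

### A.2 Proof of Lemma 1

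Both drifts are bounded. The process spends zero time on the boundary, so $W$ is a functional of $X$. Let $A_t$ be the integral defining $A$, taken up to time $t$. By Girsanov's theorem, the density process of $\widehat{\mathbb P}$ with respect to $\mathbb P$ is
$$G_t=\exp\Big(\sqrt2\int_0^t(\widehat Z-Z)\cdot dW-A_t\Big).$$
This gives the formula for the relative entropy.

Put $m=\mathbb E(1\wedge A)$. Stop $G$ when $A_t$ reaches $1$, and call the resulting measure $\widetilde{\mathbb P}$. It agrees with $\widehat{\mathbb P}$ on $\{A<1\}$, and $\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})=m$. Pinsker's inequality gives
$$\mathrm{TV}\le\mathbb P(A\ge1)+\sqrt{m/2}\le2\sqrt m .$$

For the other direction, let $B$ be the event that $G$ reaches $1/2$. Then $\widehat{\mathbb P}(B)=\mathbb P(B)/2$, so $\mathbb P(B)\le2\,\mathrm{TV}$. Itô's formula gives
$$\mathrm{TV}\ge1-\mathbb E\sqrt{G_\varepsilon}=\frac14\,\mathbb E\int_0^\varepsilon\sqrt{G_t}\,dA_t\ge\frac{\mathbb E[A;B^c]}{4\sqrt2}.$$
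Thus $m\le(2+4\sqrt2)\mathrm{TV}\le8\,\mathrm{TV}$. ∎

### A.3 Proof of Lemma 2

For a given path, consider the fraction of $a\in[0,\varepsilon-h]$ with $E_a\ge y$. This fraction lies in $[0,1]$ and has mean at least $p$. So it is at least $p/2$ with probability at least $p/2$, and on that event these values of $a$ have measure at least $p\varepsilon/4$.

The values of $a$ whose window contains a switching time have measure at most $Nh\le p\varepsilon/8$. On every other window, $\int_a^{a+h}|Z-\widehat Z|^2dt\ge E_a$. Integrating over $a$ gives $hA\ge p\varepsilon y/8$. ∎

## B Convex domains

In B.1–B.3, $\Omega$ is convex with smooth boundary. We use the following result of Li and Yau (1986). Every positive Neumann solution $f$ of $\partial_sf=\Delta f$, $s>0$, on such a domain satisfies
$$\Delta\log f_s\ge-\frac d{2s},\qquad f_s(x)\le f_{s'}(y)\Big(\frac{s'}s\Big)^{d/2}e^{|x-y|^2/4(s'-s)}\quad(s<s').\tag{12}$$

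### B.1 Estimates away from the endpoints

Let $\tau=t(\varepsilon-t)/\varepsilon$. Then $|\dot\tau|\le1$ and $\int_{t_1}^{t_{N-1}}dt/\tau=\ell\ge1$. On $[t_1,t_{N-1}]\times\Omega$, define the measure $d\mathfrak m=\rho\,dx\,dt/\tau$ and the functions
$$H=\tau^2\big(\|\nabla^2\alpha\|^2+\|\nabla^2\beta\|^2\big),\qquad S=\tau|\nabla u|^2,\qquad J=\tau^3|\nabla\Delta\beta|^2 .$$

**Lemma 3.** *We have $\int H\,d\mathfrak m\le3d\ell$. For every $\lambda\ge6d$,*
$$\int\Big(1\wedge\frac J{\lambda^3}\Big)d\mathfrak m\le\frac{Cd\ell}{\lambda^2},\qquad\int_{\{S\ge2\lambda\}}S\,d\mathfrak m\le\frac{Cd\ell}\lambda .$$

*Proof.* By (12), each of $\tau\Delta\alpha$, $\tau\Delta\beta$ and $\tau\Delta u$ is at least $-d/2$. Put $Y=\tau\Delta\beta+d$, so that $J=\tau|\nabla Y|^2$. Since $\mathbb E\Delta u=-\mathcal I\le0$,
$$Y\ge d/2,\qquad\mathbb EY\le3d/2 .$$
In particular $|Y-d|\le Y$. By (7) and (9),
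$$\mathcal AY\le-2\tau\|\nabla^2\beta\|^2+Y/\tau,\qquad\partial_{\mathbf n}Y\le0 .$$

Let $\Gamma$ be smooth and concave, with $\Gamma(0)=0$ and $0\le\Gamma'\le1$. Apply (6) to $\Gamma(Y)$ and integrate in time:
$$\int\Big(2\Gamma'(Y)\tau^2\|\nabla^2\beta\|^2-\Gamma''(Y)J\Big)d\mathfrak m\le\frac{3d}2(1+\ell)\le3d\ell .$$
The choice $\Gamma(y)=y$, together with time reversal, bounds $\int H\,d\mathfrak m$. The choice $\Gamma(y)=\lambda y/(\lambda+y)$ has $-\Gamma''\ge1/(4\lambda)$ on $[0,\lambda]$, so
$$\int_{\{Y\le\lambda\}}J\,d\mathfrak m\le12\lambda d\ell.\tag{13}$$

For any Lipschitz $F$, integration by parts gives
$$\mathbb E[F^2\Delta u]=-\mathbb E\big[F^2|\nabla u|^2+2F\,\nabla F\cdot\nabla u\big]\le\mathbb E|\nabla F|^2 .$$
Take $F=1\wedge(2Y/\lambda-1)_+$. Where $F>0$, we have $Y\ge3d$, and hence $\tau\Delta u\ge Y-3d/2\ge Y/2$. Therefore
$$\frac\lambda2\,\mathfrak m(Y\ge\lambda)\le\frac4{\lambda^2}\int_{\{Y\le\lambda\}}J\,d\mathfrak m\le\frac{48d\ell}\lambda .$$
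Together with (13), this proves the estimate for $J$.

For the last estimate, let $f(s)=1\wedge\big((s-d)_+^3/\lambda^3\big)$. Integration by parts and $\tau\Delta u\ge-d/2$ give
$$\mathbb E[Sf(S)]\le\frac d2\,\mathbb Ef(S)+2\,\mathbb E\big[Sf'(S)\,\tau\|\nabla^2u\|\big].$$
The first term on the right is at most half the left side, because $f=0$ on $[0,d]$. Also $(sf'(s))^2\le18sf(s)/\lambda$ and $\tau^2\|\nabla^2u\|^2\le2H$. Cauchy–Schwarz now gives $\mathbb E[Sf(S)]\le C\,\mathbb EH/\lambda$. Since $f=1$ on $[2\lambda,\infty)$, integration in time finishes the proof. ∎

### B.2 A gradient bound

**Lemma 4.** *Let $b=d+\Lambda D$ and $\varepsilon\le D^2$. Then $|\nabla\alpha|,|\nabla\beta|\le3bD/\varepsilon$ and $\int_0^\varepsilon\mathcal H\,dt\le6b^2/\varepsilon$.*

*Proof.* The function $f_s=\psi_{\varepsilon-s}$ extends to all $s>0$ and has constant spatial mean. For $s\in[\varepsilon/2,\varepsilon]$, use (12) to compare $f_s(x)$ with the means of $f_{\varepsilon/4}$ and $f_{2\varepsilon}$. This shows that the oscillation of $\beta$ on $[0,\varepsilon/2]\times\overline\Omega$ is at most $d\log4+5D^2/(4\varepsilon)$.

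Following Hamilton (1993), let $F=(\varepsilon/2-t)|\nabla\beta|^2+\beta$. On this time interval $\mathcal AF\ge0$ and $\partial_{\mathbf n}F\ge0$. The maximum principle gives
$$|\nabla\beta_0|^2\le3d/\varepsilon+3D^2/\varepsilon^2 .$$
The same bound holds for $\nabla\alpha_\varepsilon$. Hence $\beta_\varepsilon=\log\nu-\alpha_\varepsilon$ is Lipschitz with constant at most $3bD/\varepsilon$, and so is $\alpha_0$.

Two reflected Brownian motions in a convex domain, driven by the same noise, have non-increasing distance. So $\alpha_t$ and $\beta_t$ keep this Lipschitz constant. The bound on $\mathcal H$ follows from (10) with $\kappa=0$. ∎

### B.3 Proof of Proposition 2 for smooth boundaries

Let $n=(N-2)/\ell$. We may assume $n\ge6d$, since otherwise the claim is trivial. Write $I_k=[t_k,t_{k+1})$ and $h_k=|I_k|$.

**Part I: the interior steps.** Fix $1\le k\le N-2$. The measure $n\,dt/\tau$ is a probability measure on $I_k$, and $h_k\le e\tau/n$ throughout $I_k$.

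The reversed process is the bridge from $\nu$ to $\mu$. Its local time is the reversal of $L$, because local time is a limit of normalized occupation times of boundary layers. Apply Itô's formula to $\nabla\beta$ in both time directions and subtract. The Laplacian terms and the local-time terms cancel, leaving
$$Z_t-Z_{t_k}=\int_{t_k}^t\mathcal D\nabla\beta\,ds+m_{k,t}.$$
Here $m_{k,t}$ is half the difference of a forward and a backward martingale increment. Each increment has second moment $2\int_{t_k}^t\mathbb E\|\nabla^2\beta\|^2ds$. Lemma 3 therefore gives
$$\sum_k\int_{I_k}\mathbb E|m_{k,t}|^2dt\le\frac Cn\int H\,d\mathfrak m\le\frac{Cd\ell}n .$$

By (8), the drift satisfies
$$y_k:=\sqrt{h_k}\int_{I_k}|\mathcal D\nabla\beta|\,dt\le\sqrt e\int_{I_k}\frac{\sqrt J+\sqrt{HS}}{n^{3/2}}\,\frac{n\,dt}\tau .$$
The function $g(y)=(1\wedge y^2)+2(y-1)_+$ is convex on $[0,\infty)$. Jensen's inequality gives
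$$\sum_k\mathbb E(1\wedge y_k^2)\le Cn\int\Big[g\big(\sqrt{J/n^3}\big)+g\big(\sqrt{HS/n^3}\big)\Big]d\mathfrak m .$$

Use Lemma 3 with $\lambda=n$ and with $\lambda=y^{2/3}n$ for $y\ge1$:
$$\int g\big(\sqrt{J/n^3}\big)d\mathfrak m\le\frac{Cd\ell}{n^2}+2\int_1^\infty\mathfrak m(J>y^2n^3)\,dy\le\frac{Cd\ell}{n^2}\Big(1+\int_1^\infty y^{-4/3}dy\Big).$$
Since $g(y)\le\min\{y^2,2y\}$, we also have
$$g\big(\sqrt{HS/n^3}\big)\le\frac{2H}{n^2}+\frac Sn\mathbf 1_{\{S\ge2n\}}.$$
By Lemma 3, its integral is at most $Cd\ell/n^2$. The interior steps thus contribute at most $Cd\ell/n\le Cd\ell^2/N$ to $\mathbb E(1\wedge A_0)$.

**Part II: the two end steps.** Each has length $\delta\varepsilon$, where $\delta\le(N\Xi)^{-4}$. If a step contains no contact time, then $K$ is constant on it. By (11) and Lemma 4, this case contributes at most $C\delta b^2\le C/N$.

It remains to bound the probability of contact. For $w<R$, the dilation with ratio $1-w/R$ about the center of a largest inscribed ball maps $\Omega$ into $\{\operatorname{dist}(\cdot,\partial\Omega)\ge w\}$. It moves points by at most $Dw/R$. Hence
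$$\mu\big(\operatorname{dist}(\cdot,\partial\Omega)<w\big)\le1-(1-w/R)^de^{-\Lambda Dw/R}\le bw/R .$$
The resulting bound $bw/R$ is trivial for $w\ge R$, and it also holds for $\nu$.

Suppose an end step $I$ contains a contact time. No reflection occurs between the corresponding endpoint of the path and the nearest contact time. So $X_0$, respectively $X_\varepsilon$, is within
$$6\delta bD+\sqrt2\operatorname{osc}_IW$$
of the boundary. This quantity has expectation at most $C\sqrt\delta\,bD$. Taking $w=\delta^{1/4}D$ and using Markov's inequality bounds the contact probability by $C\delta^{1/4}\Xi\le C/N$. ∎

### B.4 Domains with corners

Choose smooth convex domains $\Omega_j\supset\Omega$ within Hausdorff distance $\delta_j\to0$ of $\Omega$. Use the same log-densities on $\Omega_j$, up to normalization. Then $\Xi_j\to\Xi$, so B.3 applies for large $j$ with the grid (2) of $\Omega$.

By Lemma 4, the potentials $\alpha_0^j,\beta_\varepsilon^j$ are uniformly Lipschitz. Normalize $\alpha_0^j$ to vanish at a fixed point. Both are then uniformly bounded, because each bridge has mass one. Along a subsequence, their Lipschitz extensions converge locally uniformly to functions $\alpha_0,\beta_\varepsilon$.

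Let $X^j$ and $X$ be driftless reflected motions in $\Omega_j$ and $\Omega$, with the same starting point and noise. Convexity gives
$$|X_t^j-X_t|^2\le2\delta_jL_t .$$
Hence the bridges converge weakly to $e^{\alpha_0(X_0)+\beta_\varepsilon(X_\varepsilon)}\mathbb Q$. This measure has marginals $\mu,\nu$, so it is $\mathbb P$.

The same coupling shows that $\psi^j\to\psi$ pointwise and boundedly. Interior estimates for the heat equation then give $\nabla\beta^j\to\nabla\beta$, boundedly and locally uniformly on $[0,\varepsilon)\times\Omega$. For each fixed $t$, $X_t\in\Omega$ almost surely. Dominated convergence therefore passes the bound on $\mathbb E(1\wedge A_0)$ to the limit.

It also passes to the limit the identity $d\psi^j_t(X_t^j)=\sqrt2\,\nabla\psi_t^j\cdot dW_t$ for the driftless motion. This yields (1) with a bounded drift, so Lemma 1 applies on $\Omega$. ∎

### B.5 Proof of Proposition 1

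Take $\varphi\equiv1$ and
$$\psi_t(x)=\prod_{i=1}^df_t(x_i),\qquad f_t(s)=1+\tfrac12e^{-\pi^2(1-t)}\cos\pi s .$$
This is the bridge between $\mu=\psi_0$ and $\nu=\psi_1$, and $\Lambda\le\pi\sqrt d$. We have $E_a=\sum_iE_a^i$, where $E_a^i$ is the window error of coordinate $i$.

With probability at least $1/8$, $X_a^i\in[1/8,3/8]$, where $(\log f_a)''\le-c$. On this event, Taylor's formula gives
$$Z_t^i-Z_a^i=\sqrt2\,(\log f_a)''(X_a^i)\,(W_t^i-W_a^i)+o(\sqrt h).$$
The remainder is $o(\sqrt h)$ in probability as $h\to0$, in the supremum norm over the window and uniformly in $a$. Brownian scaling gives $\mathbf P(E_a^i\ge ch^2)\ge c$ for $h\le h_0$, with absolute $c,h_0$.

The fraction of coordinates with this property has mean at least $c$. Hence $\mathbf P(E_a\ge c'dh^2)\ge c'$ for an absolute $c'>0$. Apply Lemma 2 with $h=\theta/N$ for a small absolute $\theta$, and then Lemma 1. ∎

## C Smooth domains: proof of Proposition 3

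Fix a smooth function $r$ that is positive in $\Omega$ and equals the signed distance to $\partial\Omega$ near the boundary. Extend the normal by $\mathbf n=\nabla r$. Choose $\kappa$ with $-\kappa\le\mathrm{II}\le\kappa$.

**Part I: gradients.** Two-sided Gaussian bounds (Gyrya and Saloff-Coste, 2011) imply that the Neumann heat kernel satisfies $e^{-C/t}\le p_t(x,y)\le e^{C/t}$ for $t\le1$. Thus $\beta_0$ and $\alpha_\varepsilon$ have oscillation at most $C/\varepsilon$, and so do $\alpha_0$ and $\beta_\varepsilon$. By the maximum principle, the same holds for $\alpha$ and $\beta$ on all of $[0,\varepsilon]\times\overline\Omega$.

Put $q=e^{\kappa r}\sqrt{1+|\nabla\beta|^2}$ and $\mathcal A'=\mathcal A-2\kappa\nabla r\cdot\nabla$. Since $\mathcal A\nabla\beta=0$, convexity of $z\mapsto\sqrt{1+|z|^2}$ gives $\mathcal A\sqrt{1+|\nabla\beta|^2}\ge0$. The product rule, (7) and (9) then give
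$$\mathcal A'q\ge-Cq^2,\qquad\mathcal A'\beta\ge cq^2-C,\qquad\partial_{\mathbf n}q\ge0 .$$
Let $\vartheta(t)$ be either $1-t/\varepsilon$ or $1$. For a large constant $B$,
$$\mathcal A'(\vartheta q+B\beta)\ge q^2-q/\varepsilon-C\ge-C\varepsilon^{-2}.$$
The maximum principle yields
$$\vartheta(t)|\nabla\beta_t|\le C\vartheta(\varepsilon)\|\nabla\beta_\varepsilon\|_\infty+C/\varepsilon.\tag{14}$$

To justify its use up to time $\varepsilon$, first replace $\beta_\varepsilon$ by $\beta_\varepsilon-j^{-1}\chi(jr)\,\mathbf n\cdot\nabla\beta_\varepsilon$. Here $\chi$ is smooth and compactly supported, with $\chi(0)=0$ and $\chi'(0)=1$. These data satisfy the Neumann condition and converge uniformly to $\beta_\varepsilon$. The upper limit of their gradient norms is at most $C\|\nabla\beta_\varepsilon\|_\infty$. Then let $j\to\infty$.

The first choice of $\vartheta$ in (14) gives $|\nabla\beta_0|\le C/\varepsilon$. By symmetry $|\nabla\alpha_\varepsilon|\le C/\varepsilon$, and hence $|\nabla\beta_\varepsilon|\le C/\varepsilon$. The second choice gives the bound at all times. The argument for $\alpha$ is the same.

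**Part II: Hessians.** For small $w$, integrate $\operatorname{div}\big(\rho\,(r\wedge w)\nabla r\big)$ over $\Omega$. The boundary term vanishes, so
$$\mathbb P\big(r(X_t)\le w\big)\le Cw\big(1+\sqrt{\mathcal I(t)}\big).\tag{15}$$
After enlarging $C$, this holds for all $w>0$. Also $\mathcal I=-\mathbb E\Delta u\le C\sqrt{\mathcal H}$. Letting $w\to0$ in (15) gives $\int_{\partial\Omega}\rho\le C(1+\mathcal H^{1/4})$. By (10) and Young's inequality,
$$\int_0^\varepsilon\mathcal H\,dt\le\frac C\varepsilon+\frac C{\varepsilon^2}\int_0^\varepsilon\big(1+\mathcal H^{1/4}\big)dt\le\frac12\int_0^\varepsilon\mathcal H\,dt+C\varepsilon^{-5/3}.$$
The integral is finite by (10), so (4) follows.

**Part III: oscillations.** For smooth $F$, write Itô's formula as
$$dF=dU^F+\partial_{\mathbf n}F\,dL,\qquad dU^F=\mathcal AF\,dt+\sqrt2\,\nabla F\,dW .$$
If $F$ vanishes on the boundary, then
$$\operatorname{osc}_I\int\partial_{\mathbf n}F\,dL\le\operatorname{osc}_IU^F.\tag{16}$$
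Indeed, on any closed subinterval, the local-time integral changes only between the first and last contact times, and $F=0$ at both of them.

Apply (16) to $F=r$, and then use (1). This gives
$$\mathbb E(\operatorname{osc}_IL)^2+\mathbb E(\operatorname{osc}_IX)^2\le C(h+h^2\varepsilon^{-2}).$$

Now set $\zeta=\mathbf n\cdot\nabla\beta$ and $\Pi=\nabla\beta-\zeta\mathbf n$. Both are products of $\nabla\beta$ with fixed smooth matrices. For $F\in\{\zeta,\Pi\}$, (7) and Part I give
$$|\nabla F|\le C\big(\|\nabla^2\beta\|+\varepsilon^{-1}\big),\qquad|\mathcal AF|\le C\big(\|\nabla^2\beta\|+\varepsilon^{-2}\big).$$
The function $\zeta$ vanishes on the boundary, so $\operatorname{osc}_I\zeta\le2\operatorname{osc}_IU^\zeta$. By (9), $|\partial_{\mathbf n}\Pi|\le C/\varepsilon$ on the boundary. Since $Z=\Pi+\zeta\mathbf n$,
$$\operatorname{osc}_IZ\le\operatorname{osc}_IU^\Pi+C\operatorname{osc}_IU^\zeta+\frac C\varepsilon\big(\operatorname{osc}_IL+\operatorname{osc}_IX\big).$$
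Doob's inequality and Cauchy–Schwarz give
$$\mathbb E(\operatorname{osc}_IZ)^2\le C\Big(\int_I\mathcal H\,dt+h\varepsilon^{-2}+h^2\varepsilon^{-4}\Big).$$
For $h\le\varepsilon^{4/3}$, this implies (5). ∎

## D Obstructed marginals

### D.1 Proof of Proposition 4

Suppose that $\varepsilon^{1/3}\int_0^\varepsilon\mathcal I\,dt\to0$ along a sequence $\varepsilon\to0$. We construct an optimal coupling carried by segments in $\overline\Omega$, which contradicts obstruction.

The field $v$ is bounded, smooth for $0<t<\varepsilon$, and tangent to the boundary. Its flow defines a random curve $\gamma^\varepsilon:[0,1]\to\overline\Omega$ with
$$\dot\gamma_s^\varepsilon=\varepsilon\,v(\varepsilon s,\gamma_s^\varepsilon),\qquad\gamma_s^\varepsilon\sim\rho_{\varepsilon s},\qquad|\dot\gamma^\varepsilon|\le C .$$

**Part I: the limiting curves are optimal.** Let $\mathcal W^2$ be the optimal transport cost for $d_\Omega^2$. Let $\bar\beta$ be a spatial mollification of $\beta$ at scale $\sqrt\varepsilon$. At distance greater than $\sqrt\varepsilon$ from the boundary, Jensen's inequality and (4) give
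$$\partial_t\bar\beta+|\nabla\bar\beta|^2\le C\varepsilon^{-3/2}.$$
Along any curve $\sigma$ in that region, it follows that $\frac d{dt}\bar\beta(t,\sigma_t)\le|\dot\sigma_t|^2/4+C\varepsilon^{-3/2}$.

Take a constant-speed shortest path from $x$ to $y$ on $[0,\varepsilon]$, and push it inward by $z\mapsto z+2\sqrt\varepsilon\,\mathbf n(z)$. Integrating along the resulting curve and using (4) at its endpoints gives
$$\varepsilon\big(\beta_\varepsilon(y)-\beta_0(x)\big)\le d_\Omega(x,y)^2/4+C\sqrt\varepsilon .$$
By (6) and (7), $\int_0^\varepsilon\mathbb E|\nabla\beta|^2dt=\nu(\beta_\varepsilon)-\mu(\beta_0)$. Integrate the last display against an optimal coupling, and argue symmetrically for $\alpha$. Since $|v|^2\le2|\nabla\alpha|^2+2|\nabla\beta|^2$, we obtain
$$\mathbb E\int_0^1|\dot\gamma^\varepsilon|^2ds\le\mathcal W^2+C\sqrt\varepsilon .$$

By compactness and Skorokhod's representation, a subsequence converges uniformly and almost surely to a random curve $\gamma$. Its endpoint marginals are $\mu,\nu$, so
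$$\mathcal W^2\le\mathbb E\,d_\Omega(\gamma_0,\gamma_1)^2\le\mathbb E\int_0^1|\dot\gamma|^2ds\le\liminf\mathbb E\int_0^1|\dot\gamma^\varepsilon|^2ds\le\mathcal W^2 .$$
Thus $(\gamma_0,\gamma_1)$ is an optimal coupling, and $\gamma$ almost surely minimizes the energy between its endpoints. Weak convergence and convergence of norms show that $\dot\gamma^\varepsilon\to\dot\gamma$ strongly in $L^2$, jointly in time and probability.

**Part II: a first variation.** Let $\omega(s)=s(1-s)$ and
$$\mathcal V(\gamma)=\int_0^1\Big[\omega'\,\mathbf n(\gamma)\cdot\dot\gamma+\omega\,\nabla^2r(\gamma)(\dot\gamma,\dot\gamma)\Big]ds .$$
This is the first variation of $\frac12\int|\dot\gamma|^2$ in the direction $\omega\mathbf n(\gamma)$. We claim that $\mathbb E\mathcal V(\gamma)\le0$.

Put $w=\varepsilon^{2/3}$. Our hypothesis says that
$$w^2\int_0^1\mathcal I(\varepsilon s)\,ds\to0.\tag{17}$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. The field $\Phi=\chi(r/w)\nabla r$ has compact support in $\Omega$. By (8) and two integrations by parts,
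$$\mathbb E[\Phi\cdot\mathcal Dv]=-\mathbb E\big[\Delta\Phi\cdot\nabla u+\nabla\Phi(\nabla u,\nabla u)\big].$$
Since $\varepsilon^2=w^3$, this gives $\varepsilon^2|\mathbb E[\Phi\cdot\mathcal Dv]|\le C(w\sqrt{\mathcal I}+w^2\mathcal I)$.

Differentiate $\mathbb E[\Phi(\gamma_s^\varepsilon)\cdot\dot\gamma_s^\varepsilon]$ in $s$, multiply by $\omega$, and integrate by parts. With (17), we get
$$\mathbb E\int_0^1\Big[\omega'\,\Phi(\gamma^\varepsilon)\cdot\dot\gamma^\varepsilon+\omega\,\nabla\Phi(\gamma^\varepsilon)(\dot\gamma^\varepsilon,\dot\gamma^\varepsilon)\Big]ds=o(1).$$
Because $\chi'\ge0$, we have $\nabla\Phi\succeq\chi(r/w)\nabla^2r$. By (15) and (17), the expected time that $\gamma^\varepsilon$ spends in $\{r\le w\}$ tends to zero. The speeds are bounded, so replacing $\chi$ by $1$ costs $o(1)$. Hence $\mathbb E\mathcal V(\gamma^\varepsilon)\le o(1)$, and strong convergence proves the claim.

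**Part III: the limiting curves are straight.** Let $\gamma$ minimize the energy between its endpoints. Let $\xi:(0,1)\to\mathbb R^d$ be smooth and compactly supported, with $|\xi|\le\omega/2$. Near the boundary, the vector $\omega\mathbf n(\gamma)\pm\xi$ has an inward component at least one third of its length. So $\gamma+\theta(\omega\mathbf n(\gamma)\pm\xi)$ stays in $\overline\Omega$ for small $\theta>0$. Minimality gives
$$\mathcal V(\gamma)\ge\Big|\int_0^1\dot\gamma\cdot\dot\xi\,ds\Big| .$$
Thus $\mathcal V(\gamma)\ge0$, and equality forces $\ddot\gamma=0$. By Part II, the limit $\gamma$ is almost surely a segment in $\overline\Omega$. This is the required contradiction. ∎

### D.2 Proof of Theorem 3

An $N$-step sampler is also an $N'$-step sampler for $N'\ge N$, so we may assume $N\ge\varepsilon^{-2/3}$. Let $h=\theta\varepsilon/N\le\theta\varepsilon^{5/3}$, where $\theta\in(0,1/2]$ will be fixed below. Until then, constants do not depend on $\theta$.

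**Part I: correlation with the noise.** Integration by parts and $2\nabla\beta=\nabla u+v$ give
$$-2\,\mathbb E\Delta\beta=\mathcal I+\frac d{dt}\mathbb Eu .$$
The entropies of $\mu$ and $\nu$ do not depend on $\varepsilon$. So Proposition 4 gives, for small $\varepsilon$,
$$-\int_0^\varepsilon\mathbb E\Delta\beta\,dt\ge c\,\varepsilon^{-1/3}.\tag{18}$$

On the window $I_a=[a,a+h]$, let $\overline W$ be the time average of $W$. Define
$$\Sigma_a(F)=\int_{I_a}F_t\cdot(W_t-\overline W)\,dt,\qquad w_a=\int_{I_a}|W_t-\overline W|^2dt .$$
The functional $\Sigma_a$ vanishes on constants. Hence $|\Sigma_a(Z)|\le\sqrt{E_aw_a}$. Brownian scaling gives $\mathbf Ew_a^2\le Ch^4$.

For the martingale in (11), Itô's isometry gives
$$\mathbb E\,\Sigma_a(M)=\sqrt2\int_a^{a+h}\frac{(t-a)(a+h-t)}h\,\mathbb E\Delta\beta\,dt .$$
After integration over $a$, each $t\in[h,\varepsilon-h]$ receives weight $\sqrt2h^2/6$, and the other times receive no more. By (4), the integral of $|\mathbb E\Delta\beta|$ over those other times is at most $C\sqrt h\,\varepsilon^{-5/6}\le C$. So (18) implies, for small $\varepsilon$,
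$$-\mathbf E\,\Sigma_a(M)\ge c\,h^2\varepsilon^{-4/3}.\tag{19}$$

**Part II: the local-time term is smaller.** Proposition 3, Doob's inequality and (11) give
$$\mathbf EE_a\le Ch^2\varepsilon^{-8/3},\qquad\mathbf E(\operatorname{osc}_{I_a}K)^2\le Ch\varepsilon^{-8/3}.\tag{20}$$
The process $K$ is constant on $I_a$ unless the window contains a contact time. Contact requires
$$r(X_a)\le C\big(h/\varepsilon+\operatorname{osc}_{I_a}W\big),$$
and the right side is independent of $X_a$. By (4) and $\mathcal I\le C\sqrt{\mathcal H}$, the time average of $\sqrt{\mathcal I}$ is at most $C\varepsilon^{-2/3}$. Thus (15) gives
$$\mathbf P(\text{contact in }I_a)\le C\big(h/\varepsilon+\sqrt h\big)\varepsilon^{-2/3}\le C\sqrt\theta .$$

We have $|\Sigma_a(K)|\le\mathbf 1_{\text{contact}}\sqrt{hw_a}\,\operatorname{osc}_{I_a}K$. Hölder's inequality with exponents $4,4,2$ therefore gives
$$\mathbf E|\Sigma_a(K)|\le C\theta^{1/8}h^2\varepsilon^{-4/3}.$$
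For $\theta$ below a fixed threshold, this is at most half the lower bound in (19). Consequently
$$\mathbf E\sqrt{E_aw_a}\ge\mathbf E|\Sigma_a(Z)|\ge c\,h^2\varepsilon^{-4/3}.\tag{21}$$

**Part III: conclusion.** Put $U=\varepsilon^{4/3}\sqrt{E_a}/h$ and $V=\sqrt{w_a}/h$. By (20) and (21), we have $\mathbf E[UV]\ge c$ and $\mathbf EU^2+\mathbf EV^4\le C$. For every $y>0$, Hölder's inequality gives
$$c\le\mathbf E[UV]\le Cy+C\,\mathbf P(U\ge y)^{1/4}.$$
Hence there is $p>0$, independent of $\theta$, $\varepsilon$ and $N$, such that
$$\mathbf P\big(E_a\ge p\,h^2\varepsilon^{-8/3}\big)\ge p .$$

Now fix $\theta\le p/8$ below the threshold from Part II. By Lemma 2, every $N$-step sampler satisfies
$$\mathbb P\Big(A\ge\frac{p^2\theta}8\cdot\frac{\varepsilon^{-2/3}}N\Big)\ge\frac p2 .$$
Lemma 1 turns this into the stated lower bounds on total variation and relative entropy. ∎
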